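\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\MIS}{\mathrm{MIS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bfseries Mutual Information Surprise: Optimal Test Bands from the Exact Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual Information Surprise (MIS) is the change in estimated mutual information when $m$ new observations join $n$ existing ones. With $N=n+m$ and $t=\log(2/\rho)$, Wang, Zeng, Liu and Ding bound it at level $\rho$ by a band of half-width $\sqrt{2mt}\,\log N/N$. We prove that the half-width can be taken to be $\sigma\sqrt{2t}+(\frac23+o(1))\,t\log N/N$, where $\sigma$ is the exact standard deviation of MIS given the existing data and the band is centered at the corresponding mean. The new observations need only be independent. Their distributions, the alphabets, the existing data and the ratio $m/n$ are arbitrary. As $\rho\to0$, the first term is optimal for each individual system, up to an error of the order of the second, and the constant $\frac23$ cannot be lowered. Under block exchangeability, the same argument gives a band computable from the data alone. Taking $n=0$ gives a Bernstein inequality with the exact variance for the plug-in mutual information estimator itself.
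\end{abstract}

\tableofcontents

\section{Introduction}

A laboratory robot can now run experiments for days with nobody watching \cite{burger}. Such a machine has to notice by itself when its latest results stop fitting the earlier ones. Wang, Zeng, Liu and Ding \cite{wang} proposed that it track the estimated mutual information between its inputs and outputs, and react whenever the estimate moves outside a prescribed band.

The setting is a stream of pairs $(\xb_i,\yb_i)$ in a finite set $\Xc\times\Yc$. Let $\hat I_j$ be the mutual information of the empirical distribution of the first $j$ pairs, known as the plug-in or maximum likelihood estimate. With $n$ existing and $m$ new observations, the \emph{Mutual Information Surprise} is
\[
\MIS=\hat I_N-\hat I_n,\qquad N=n+m.
\]
A system is called \emph{well-regulated} if its true mutual information is constant in time, although its distribution may change. Theorem~1 of \cite{wang} states that for such a system, with probability at least $1-\rho$,
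\begin{equation}\label{eq:old}
\MIS\in\log\frac Nn\ \pm\ \frac{\sqrt{2m\log(2/\rho)}\,\log N}{N}.
\end{equation}
It assumes that the existing data are typical and that $m\ll n\ll|\Xc|,|\Yc|$.

How wide does the band need to be? Equation~\eqref{eq:old} treats every system as if MIS had standard deviation $\sqrt m\log N/N$. The real standard deviation can be smaller by a factor of $\sqrt m\log N$ or more, partly because the three entropies that make up $\hat I_N$ can cancel. The natural target is a band as narrow as the one Bernstein's inequality would give if MIS were a sum of independent terms with the same variance.

We show that this target is attained for every system with independent new observations, including sparse systems in which MIS is far from being such a sum. We also prove a matching lower bound that holds system by system. The main step is to show that the predictable variation of the estimator's Doob martingale is self-bounding, after a negligible modification, with a constant of order $\log N$ whatever the alphabets.

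Section~\ref{sec:current} reviews the available bounds. Section~\ref{sec:main} states the new band, its optimality, and how to compute it. Section~\ref{sec:scen} compares it with Eq.~\eqref{eq:old} in four scenarios, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Current Bounds and Their Limitations}\label{sec:current}

The relevant finite-sample results fall into two families. In discussing them, and throughout the paper, we use natural logarithms and write $u\vee v=\max(u,v)$ and $u_+=u\vee0$. The letter $C$ denotes absolute constants that may change from line to line, and $\Phi$ is the standard normal distribution function. We take $m\ge1$, $N\ge2$ and $\rho\in(0,1)$, and set
\[
t=\log(2/\rho),\qquad L=\log N+8.
\]

\subsection*{The Family of Bounded-Difference Bounds}

One observation moves an empirical entropy by $\Oc(\log N/N)$. McDiarmid's inequality \cite{mcdiarmid} turns this into concentration, as shown by Antos and Kontoyiannis \cite{antos} and used by Paninski \cite{paninski}. The half-width in Eq.~\eqref{eq:old} comes from applying this argument to the new observations only. Related work gives time-uniform bounds \cite{manole}, bounds for dependent data \cite{santana}, and distribution-dependent constants in McDiarmid's inequality \cite{esposito}. These results do not express the deviation of $\hat I_N$ through its variance.

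\subsection*{The Family of Variance-Sensitive Bounds}

For identically distributed data, $\hat I_N$ is an average of independent terms plus a signed sum of three empirical relative entropies. Following \cite{mardia,bhatt}, Agrawal \cite{agrawal} proved that an empirical relative entropy on $k$ symbols is within $C(\sqrt{kt}+t)/N$ of its mean with probability $1-\rho$. For mutual information this leaves a term $\sqrt{|\Xc||\Yc|t}/N$, which is too large for undersampled tables. Alphabet-free variance proxies are known for occupancy counts and the missing mass \cite{benhamou}. Normal approximations for the plug-in entropy are known under conditions on the alphabet size or the tails \cite{paninski,yu}.

The closest general result is due to Maurer \cite{maurer}. His Bernstein inequality for functions of independent variables uses the Efron--Stein variance proxy and adds $Jt$ to the deviation, where $J$ is an interaction functional built from all squared second differences. For $N\hat I_N$ this functional can be large. If $\yb=\xb$ is uniform on $N$ symbols, evaluating it at a constant sample gives $J\ge\sqrt N/C$, while the variance is $\Oc(N)$. His bound is then at least of order $t\sqrt N$, whereas ours is $\Oc(\sqrt{Nt}+t\log N)$.

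\subsection*{Reflection}

To our knowledge, no earlier tail bound for plug-in mutual information combines the exact variance with a logarithmic scale term on arbitrary alphabets. Our proof borrows Maurer's plan of showing that a random variance is self-bounding and then decoupling it. We apply that plan to the predictable variation in Freedman's martingale inequality \cite{freedman}, using the entropy method of Boucheron, Lugosi and Massart \cite{blm03,blm13}. As in Chatterjee's second-order Poincar\'e inequalities \cite{chatterjee}, the second differences enter through an operator-type norm, and not through their total size. The ingredients specific to this paper are Lemmas~\ref{lem:flat} and~\ref{lem:self}.

\section{The Exact-Variance Test}\label{sec:main}

In this section we fix the baseline against which MIS is judged, state the band and its optimality, and explain how to evaluate it.

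\subsection{An Alternative Baseline}

Constant mutual information cannot calibrate a test on its own. A point mass has zero mutual information, so any data sequence is produced with certainty by some well-regulated system. We therefore work with either of two explicit baselines.

\begin{assumption}\label{as}
One of the following holds.
\begin{enumerate}
\item[(A)] \textbf{Independent arrivals.} Given the existing observations, the new ones are independent, with arbitrary and possibly different distributions. Here $\Gc$ is the $\sigma$-field of the existing observations, and $\nu=N$. We allow $n=0$, with $\hat I_0=0$.
\item[(B)] \textbf{Exchangeable blocks.} There are $m$ disjoint blocks of indices, fixed in advance. Block $k$ consists of $n+k$ and at least one index in $\{1,\dots,n\}$. Permutations within blocks preserve the joint distribution of the data. Here $\Gc$ is generated by the unordered contents of each block and by the observations outside the blocks, and $\nu=n\ge N/2$.
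\end{enumerate}
\end{assumption}

Baseline (A) contains the sampling model of \cite{wang}, without the three additional conditions. Baseline (B) holds when the observations are independent and each block has a common unknown distribution, which may vary between blocks. In both cases, put
\[
\mu=\E[\MIS\mid\Gc],\qquad \sigma^2=\Var(\MIS\mid\Gc).
\]

\subsection{Bounding MIS by Its Own Variance}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, with probability at least $1-\rho$ given $\Gc$,
\begin{equation}\label{eq:new}
\hat I_{n+m}-\hat I_n\in\mu\pm\left(\sigma\sqrt{2t}+\Big(\frac23L+34\sqrt L\Big)\frac t\nu\right).
\end{equation}
\end{theorem}

No constant depends on the alphabets or the distributions. Applying the theorem to the pairs $(\xb_i,\xb_i)$ or $(\yb_i,\yb_i)$ bounds the changes in input and output entropy as well. To monitor several values of $m$, one divides $\rho$ among them.

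\subsection{Can the Band Be Narrowed?}

The next theorem shows that both leading constants in Eq.~\eqref{eq:new} are sharp. Its first part applies even to a competitor who knows all the distributions and chooses any center.

\begin{theorem}\label{thm:opt}
\begin{enumerate}
\item[(i)] For each $\varepsilon\in(0,1/3)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Under Assumption~\ref{as} and for $t\ge C_\varepsilon$, every $\Gc$-measurable interval that contains $\MIS$ with conditional probability at least $1-\rho$ has half-width at least
\[
(1-3\varepsilon)\,\sigma\sqrt{2t}-C_\varepsilon Lt/\nu.
\]
\item[(ii)] For each $\alpha\in(0,2/3)$ there are $\rho$ and $m$ such that, for all large $n$, some well-regulated system satisfying (A) leaves the band $\mu\pm(\sigma\sqrt{2t}+\alpha Lt/N)$ with probability greater than $\rho$.
\item[(iii)] Under Assumption~\ref{as}, if $\sigma>0$, then
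\[
\sup_u\big|\Pr(\MIS\le\mu+\sigma u\mid\Gc)-\Phi(u)\big|\le C\Big(\frac{L}{\nu\sigma}\Big)^{2/5}.
\]
\end{enumerate}
\end{theorem}

Part (iii) covers a fixed level $\rho$. Whenever $\nu\sigma/\log N\to\infty$, the band $\mu\pm\Phi^{-1}(1-\rho/2)\,\sigma$ has asymptotically exact coverage.

\subsection{Evaluating the Band}\label{sec:eval}

From here on, expectations are conditional on $\Gc$ unless stated otherwise. Under either baseline the new pairs $Z_k=(\xb_{n+k},\yb_{n+k})$ are then independent, with laws $P_k$. Under (B), $P_k$ is the empirical distribution of block $k$.

A \emph{class} $a$ is a row, a column or a cell of $\Xc\times\Yc$, so the classes form three partitions. Set $\epsilon_a=1$ for cells and $\epsilon_a=-1$ for rows and columns. For a set $S\subseteq\Xc\times\Yc$, let $M_S$ count the new observations in $S$, and let $T_S$ count the first $\nu$ observations in $S$. Then
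\[
T_S=T_{0,S}+\sum_{k=1}^mT_{k,S},\qquad T_{k,S}=n_{k,S}+\kappa\,\1[Z_k\in S]\ge0,
\]
where $T_{0,S}\ge0$ is fixed. Under (A), $\kappa=1$ and $n_{k,S}=0$. Under (B), $\kappa=-1$ and $n_{k,S}$ counts the entries of block $k$ in $S$. Define
\[
\phi(j)=j\log j,\qquad \psi(j)=\phi(j+1)-\phi(j),\qquad h(j)=\psi(j+1)-\psi(j),
\]
with $\phi(0)=0$. Writing $F=\sum_a\epsilon_a\phi(T_a)$, we have
\begin{equation}\label{eq:F}
\hat I_\nu=\log\nu+F/\nu,\qquad \MIS-\mu=\kappa(F-\E F)/\nu.
\end{equation}
When $P_k(a)>0$, let $T_a^k$ be $T_a$ with $T_{k,a}$ replaced by $\min(n_{k,a},n_{k,a}+\kappa)\ge0$. It does not depend on $Z_k$. Finally, set
\[
V=\sum_{k}\Var_{z\sim P_k}\Big(\sum_{a\ni z}\epsilon_a\E\psi(T_a^k)\Big),\qquad
U=\sum_a\E\Big[\binom{M_a}2h(T_a-1-\kappa)^2\Big],
\]
where terms with $M_a<2$ are zero.

\begin{proposition}\label{prop:var}
\begin{enumerate}
\item[(i)] Under either baseline, $V\le\nu^2\sigma^2\le V+U$.
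\item[(ii)] Under (A), $N\sigma\le\sqrt m\,\big(\log(N/\sqrt m)+2\big)$.
\item[(iii)] Under (A), if $P_k(a)\le1/K$ for all $k$ and all rows and columns $a$, then $\sigma^2\le11m/(NK)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{A band from the data alone.} Under (B), $T_a+M_a$ is the observed pooled count, and $M_a$ has generating polynomial $\prod_k(1-P_k(a)+P_k(a)w)$. Suppose $a$ meets $m_a$ blocks. This polynomial and all its leave-one-out factors then cost $\Oc(m_a^2)$ arithmetic operations. Since $m_a\le m$ and $\sum_am_a\le3N$, we obtain $\mu$, $V$ and $U$ in $\Oc(mN)$ operations. Using $\sqrt{V+U}/n$ for $\sigma$ in Eq.~\eqref{eq:new} gives a valid test of (B) with no resampling. The exact $\sigma$ is also computable in polynomial time, from the bivariate generating polynomials of the pairs $(M_a,M_{a'})$.

\medskip
\noindent\textbf{A closed form for undersampled systems.} In the regime for which Eq.~\eqref{eq:old} was designed, a separate elementary argument gives an explicit band. It permits adaptive sampling and holds for all $m$ at once.

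\begin{proposition}\label{prop:sparse}
Let $n\ge1$. Suppose that, given all earlier pairs, each new input and each new output takes any particular value with probability at most $1/K$. With probability at least $1-\rho$, simultaneously for all $m\ge1$,
\[
-\frac{2\log(1/\rho)}N-\frac{6m}K\ \le\ \MIS-\log\frac Nn-\frac mN\big(\log n-\hat I_n\big)\ \le\ 0.
\]
\end{proposition}

\section{Scenario Analysis}\label{sec:scen}

We compare the bands analytically, with $\rho$ fixed.

\medskip
\noindent\textbf{Scenario 1: An Arbitrary System.} Under (A), Proposition~\ref{prop:var}(ii) shows that $\sigma\sqrt{2t}$ is below the half-width in Eq.~\eqref{eq:old} by at least $\sqrt{2mt}\,(\frac12\log m-2)/N$. The second term of Eq.~\eqref{eq:new} is at most $13Lt/N$. The new band is therefore narrower for every system once $m\ge40tL^2$.

\medskip
\noindent\textbf{Scenario 2: A Learned Deterministic Map.} Take the map $y=x\bmod10$ used in \cite{wang}. Suppose the existing outputs are balanced, the new outputs are independent and uniform, and $m\le n$. The estimated mutual information equals the empirical output entropy, so we may work with the pairs $(y,y)$. Symmetry gives $V=0$. Since $h(j)^2\le2/(j+1)^2$, each of the $30$ occupied classes contributes at most $m^2/n^2$ to $U$. The new half-width is $\Oc(\log N/N)$, a gain of order $\sqrt m$.

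\medskip
\noindent\textbf{Scenario 3: Strong Undersampling.} If $K\ge mN$, the band in Proposition~\ref{prop:sparse} has width $\Oc(1/N)$, a gain of order $\sqrt m\log N$.

\medskip
\noindent\textbf{Scenario 4: Mild Undersampling.} Let all observations be independent, with $\yb=\xb$ uniform on $K=\lceil n^{1.1}\rceil$ symbols, and let $m=\lceil n^{0.9}\rceil$. Unconditionally,
\[
\E\hat I_j=\log j-\E\log\big(1+\mathrm{Bin}(j-1,1/K)\big).
\]
Each step from $j=n$ to $j=N$ raises the last expectation by at least $(1-N/K)(\log2)/K$. Hence $\log(N/n)-\E\,\MIS\ge n^{-0.2}/C$ for large $n$. Proposition~\ref{prop:var}(iii), applied with no existing data, shows that $\hat I_n$ and $\hat I_N$ have standard deviations $\Oc(n^{-0.55})$. The half-width in Eq.~\eqref{eq:old} is $\Oc(n^{-0.55}\log n)$, so its coverage tends to zero, although $m\ll n\ll K$. The center $\log(N/n)$ relies on the collision-free design invoked in the proof in \cite{wang}. Theorem~\ref{thm:main} remains valid here under both baselines.

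\medskip
\noindent\textbf{Summary.} The new band corrects the center and adapts its width to the system. The constant $34$ is not optimized, and for short windows Eq.~\eqref{eq:new} can be wider than a bounded-difference band. Moving one observation changes $F$ by at most $2\log(eN)$, by Eq.~\eqref{eq:xi} below. One may therefore always use the smaller of our half-width and McDiarmid's $\sqrt{2mt}\log(eN)/\nu$ around $\mu$.

\section{Conclusion}\label{sec:concl}

We asked how wide a test band for Mutual Information Surprise must be. For small error levels the answer is $(1+o(1))\,\sigma\sqrt{2\log(2/\rho)}$ for each system, up to a term of order $\log(2/\rho)\log N/N$. Under block exchangeability this width is available without knowing any distribution. Two questions remain open: whether $34\sqrt L$ can be replaced by a small constant, and whether the exact-variance band has a time-uniform version that improves on a union bound.

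\section*{Appendix}

We first collect elementary facts. We then prove Theorem~\ref{thm:main}, Theorem~\ref{thm:opt} and the two propositions, using the notation of Section~\ref{sec:eval}.

\section*{Preliminary Facts}

Write $\tau_S=\E T_S$. The two baselines enter through three facts.
\begin{enumerate}
\item[(F1)] $T_S$ is a sum of independent Bernoulli variables, some possibly constant. Under (B), $T_{k,S}$ is zero if $n_{k,S}=0$, and is $n_{k,S}-1+\1[Z_k\notin S]$ otherwise.
\item[(F2)] $\Pr(T_{k,S}\ge1)\ge P_k(S)$, and so $\sum_kP_k(S)\le\tau_S$. Under (B), this holds because block $k$ contains an existing observation with law $P_k$.
\item[(F3)] Under (B), $M_S\le\sum_kn_{k,S}\le\tau_S+\sum_kP_k(S)\le2\tau_S$.
\end{enumerate}

The function $\psi(j)=\int_j^{j+1}(1+\log u)\,du$ increases, with $\psi(0)=0$ and $\log(j+1)\le\psi(j)\le1+\log(j+1)$. Consider adding one observation to a table of at most $N-1$ observations, whose counts in its row, column and cell are $j_x,j_y,j_z$. This lowers $\sum_a\epsilon_a\phi(\cdot)$ by
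\begin{equation}\label{eq:xi}
\xi=\psi(j_x)+\psi(j_y)-\psi(j_z),\qquad 0\le\xi\le\psi(j_x)+\psi(j_y)\le b:=2\log(eN).
\end{equation}

Let $\zeta$ have the symmetric triangular density on $[-1,1]$. Then $h(j)=\E(j+1+\zeta)^{-1}$ and $(j+1)h(j)=\E(1-\zeta^2/(j+1)^2)^{-1}$, so both decrease in $j$. We have $h(0)=\log4$, $h(0)^2<1.93$ and $(2h(1))^2<1.1$. It follows that for integers $\ell\ge0$,
\begin{equation}\label{eq:h}
\sum_{r\ge0}h(r\vee\ell)^2\le\frac{8/3}{1+\ell}.
\end{equation}
Indeed, the sum is at most $1.93+1.1(\pi^2/6-1)$ if $\ell=0$, and at most $2.2/(1+\ell)$ otherwise.

\section*{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Removing curvature at unlikely counts.}
The function $\phi$ is most curved near zero, where a heavy class is almost never found. We make it linear there. Let $\ell_a=\lfloor\tau_a/L\rfloor$, and define
\[
\phi_a(j)=\begin{cases}\phi(j),&j\ge\ell_a,\\ \phi(\ell_a)-(\ell_a-j)\psi(\ell_a),&j<\ell_a,\end{cases}
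\qquad \tilde F=\sum_a\epsilon_a\phi_a(T_a),\qquad R=F-\tilde F.
\]
Note that $\phi_a(j+1)-\phi_a(j)=\psi(j\vee\ell_a)$.

\begin{lemma}\label{lem:flat}
$\E e^{|R|}\le1.01$.
\end{lemma}

\begin{proof}
For $j<\ell_a$,
\[
0\le\phi(j)-\phi_a(j)=\sum_{r=j}^{\ell_a-1}\big(\psi(\ell_a)-\psi(r)\big)\le\sum_{r<\ell_a}(r+1)h(r)\le\ell_a\log4.
\]
Let $Q_1,Q_2,Q_3$ be the sums of $\ell_a\1[T_a<\ell_a]$ over the three partitions. Then $e^{|R|}\le4^{Q_1+Q_2+Q_3}\le\frac13\sum_i64^{Q_i}$.

Take a family $\mathcal S$ of classes from one partition, with union $S$. By (F1), $\E L^{-T_S}\le e^{-(1-1/L)\tau_S}$. Since $\tau_S\ge L\sum_{a\in\mathcal S}\ell_a$, Markov's inequality gives
\[
\Pr(T_a\le\ell_a-1\text{ for all }a\in\mathcal S)\le\prod_{a\in\mathcal S}L^{-1}(Le^{1-L})^{\ell_a}.
\]
Expand $64^{Q_i}=\prod_a\big(1+(64^{\ell_a}-1)\1[T_a<\ell_a]\big)$ and apply this bound to each term. At most $N/L$ classes of the partition have $\ell_a\ge1$, and $64Le^{1-L}\le1$ because $L\ge8$. Hence
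\[
\E\,64^{Q_i}\le\prod_{a:\ell_a\ge1}\Big(1+\frac{(64Le^{1-L})^{\ell_a}}L\Big)\le\exp\Big(\frac{64Ne^{1-L}}L\Big)\le\exp(8e^{-7})<1.01.\qedhere
\]
\end{proof}

Let $X=\tilde F-\E\tilde F$. Let $s=\nu\sigma$ and $\tilde s$ be the standard deviations of $F$ and $X$. The lemma gives $\E|R|\le0.01$ and $\E R^2\le0.02$, so
\begin{equation}\label{eq:R}
|s-\tilde s|\le\|R-\E R\|_2\le0.15,\qquad \E e^{\pm(R-\E R)}\le e^{0.02}.
\end{equation}

\medskip
\noindent\textbf{The predictable variation.}
Put
\[
d_k=\E[X\mid Z_{\le k}]-\E[X\mid Z_{<k}],\qquad W=\sum_k\E[d_k^2\mid Z_{<k}].
\]
Then $\E W=\tilde s^2$ exactly. Let $W^{(i)}$ be $W$ with $Z_i$ replaced by an independent copy $Z_i'$, and let $\E'$ average over the copies only.

\begin{lemma}\label{lem:self}
With $\gamma=576L$, almost surely
\[
|d_k|\le b,\qquad W-W^{(i)}\le6b^2,\qquad \sum_i\E'(W-W^{(i)})_+^2\le\gamma W.
\]
\end{lemma}

\begin{proof}
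\textbf{Step 1. The increments.}
If $P_k(a)>0$, then $\phi_a(T_a)$ equals $\kappa\1[Z_k\in a]\psi(T_a^k\vee\ell_a)$ plus a term free of $Z_k$. For $z$ in the support of $P_k$, define
\[
g_k(z)=\kappa\sum_{a\ni z}\epsilon_a\E\big[\psi(T_a^k\vee\ell_a)\mid Z_{<k}\big],\qquad u_k=g_k-\sum_zP_k(z)g_k(z).
\]
Then $d_k=u_k(Z_k)$. The numbers $T_a^k\vee\ell_a$ are at most $N-1$, and the one for the cell of $z$ is at most the one for its row. Thus $\kappa g_k\in[-b,0]$ and $|u_k|\le b$. Put
\[
W_a=\sum_k\sum_{z\in a}P_k(z)u_k(z)^2,\qquad\text{so that}\qquad\sum_aW_a=3W.
\]

\textbf{Step 2. Replacing one observation.}
Write $T_{<i,a}=\sum_{1\le l<i}T_{l,a}$ and $T_{>k,a}=\sum_{l>k}T_{l,a}$. Let $\chi_{i,a}$ indicate that $a$ contains $Z_i$ or $Z_i'$, which holds for at most six classes. Replacing $Z_i$ leaves $g_k$ unchanged for $k\le i$. For $k>i$, the count $T_a^k$ can change only if $\chi_{i,a}=1$. It then moves between two consecutive integers, both at least $T_{<i,a}+T_{>k,a}$. Since $h$ decreases,
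\[
|g_k(z)-g_k^{(i)}(z)|\le\sum_{a\ni z}\chi_{i,a}\delta_{i,k,a},\qquad
\delta_{i,k,a}=\E\big[h\big((T_{<i,a}+T_{>k,a})\vee\ell_a\big)\mid Z_{<i}\big].
\]
Apply $\Var(g)-\Var(g')\le2\Cov(g,g-g')$ under each $P_k$ to obtain
\begin{equation}\label{eq:conv}
W-W^{(i)}\le2\sum_a\chi_{i,a}\sum_{k>i}\sum_{z\in a}P_k(z)\,|u_k(z)|\,\delta_{i,k,a}.
\end{equation}

\textbf{Step 3. Each count is visited at most once.}
At the indices $k>i$ with $T_{k,a}\ge1$, the numbers $T_{>k,a}$ are distinct elements of $\{0,\dots,N-2\}$. By (F2) and independence, every function $f\ge0$ therefore satisfies
\[
\sum_{k>i}P_k(a)\,\E f(T_{>k,a})\le\E\sum_{k>i}\1[T_{k,a}\ge1]f(T_{>k,a})\le\sum_{r=0}^{N-2}f(r).
\]
Fix $Z_{<i}$, and use this with $f(r)=h((T_{<i,a}+r)\vee\ell_a)$ and with its square. Jensen's inequality and Eq.~\eqref{eq:h} give
\begin{equation}\label{eq:delta}
\sum_{k>i}P_k(a)\delta_{i,k,a}\le\psi(N-1)\le\frac b2,\qquad
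\sum_{k>i}P_k(a)\delta_{i,k,a}^2\le q_{i,a}:=\frac{8/3}{1+(T_{<i,a}\vee\ell_a)}.
\end{equation}
The first bound, Eq.~\eqref{eq:conv} and $|u_k|\le b$ yield $W-W^{(i)}\le6b^2$.

\textbf{Step 4. Summing over the replaced observation.}
Apply the Cauchy--Schwarz inequality in Eq.~\eqref{eq:conv}, first within each class and then across the six classes. This gives $(W-W^{(i)})_+^2\le24\sum_a\chi_{i,a}W_aq_{i,a}$, and so
\[
\sum_i\E'(W-W^{(i)})_+^2\le24\sum_aW_a\sum_i\big(P_i(a)+\1[Z_i\in a]\big)q_{i,a}.
\]
Since $1+\ell_a>\tau_a/L$, fact (F2) gives $\sum_iP_i(a)q_{i,a}\le\frac83L$. Under (B), fact (F3) gives $\sum_i\1[Z_i\in a]q_{i,a}\le\frac{16}3L$. Under (A), $T_{<i,a}$ equals $0,1,2,\dots$ at the successive visits to $a$, so the same sum is at most $\frac83(1+\log m)\le\frac83L$. In both cases the total is at most $24\cdot3W\cdot8L=\gamma W$.
\end{proof}

\medskip
\noindent\textbf{Exponential moments.}
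The next lemma is the standard entropy argument for self-bounding functions \cite{blm03}. We include it because we need both signs of $\theta$.

\begin{lemma}\label{lem:W}
Let $\gamma_\theta=\gamma$ for $\theta\ge0$ and $\gamma_\theta=e\gamma$ for $\theta<0$. For $-1/(6b^2)\le\theta<1/\gamma$,
\[
\Lambda(\theta):=\log\E e^{\theta W}\le\frac{\theta\tilde s^2}{1-\gamma_\theta\theta}.
\]
\end{lemma}

\begin{proof}
Write $\Ent(G)=\E[G\log G]-\E G\log\E G$. For independent variables, $\Ent(G)\le\sum_i\E\Ent_i(G)$, where $\Ent_i$ integrates only the $i$th variable \cite[Theorem 4.10]{blm13}. Jensen's inequality gives $\Ent_i(e^f)\le\Cov_i(f,e^f)$. By the symmetry of $Z_i$ and $Z_i'$, and then Lemma~\ref{lem:self},
\begin{align*}
\Ent(e^{\theta W})&\le\sum_i\E\big[\theta(W-W^{(i)})_+(e^{\theta W}-e^{\theta W^{(i)}})\big]\\
&\le\theta^2\sum_i\E\big[(W-W^{(i)})_+^2(e^{\theta W}\vee e^{\theta W^{(i)}})\big]\le\gamma_\theta\theta^2\E[We^{\theta W}].
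\end{align*}
For negative $\theta$, the last step uses $e^{\theta W^{(i)}}\le e^{1+\theta W}$. The display says that $(\Lambda(\theta)/\theta)'\le\gamma_\theta\Lambda'(\theta)$. Integrate between $0$ and $\theta$, use $\Lambda'(0)=\tilde s^2$, and rearrange.
\end{proof}

A centered variable $d$ with $|d|\le b$ satisfies Bernstein's bound $\log\E e^{rd}\le\beta\E d^2$, where $0<r<3/b$ and $\beta=r^2/(2(1-br/3))$. Applying it conditionally to each $d_k$ gives $\E e^{rX-\beta W}\le1$.

Let $c=b/3+\sqrt{2\gamma}$ and $0<\lambda<1/c$. Choose
\[
\eta=\lambda\sqrt{\gamma/2},\qquad r=\frac\lambda{1-\eta},\qquad D=1-\eta-\frac{b\lambda}3,\qquad \theta=\frac{\lambda^2}{2\eta D}.
\]
Then $D-\eta=1-c\lambda>0$, so $r<3/b$ and $\gamma\theta=\eta/D<1$. Also $\lambda X=(1-\eta)(rX-\beta W)+\eta\theta W$. H\"older's inequality and Lemma~\ref{lem:W} give
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda X}\le\eta\Lambda(\theta)\le\frac{\lambda^2\tilde s^2}{2(1-c\lambda)}.
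\end{equation}

It remains to restore $R$. Put $x_1=\tilde s\sqrt{2t}+ct$, $\lambda_1=(c+\tilde s/\sqrt{2t})^{-1}$ and $x_2=t+0.02$. Equations~\eqref{eq:mgf} and~\eqref{eq:R} give
\[
\E e^{\lambda_1(X-x_1)}\le e^{-t},\qquad \E e^{R-\E R-x_2}\le e^{-t}.
\]
(If $\tilde s=0$, then $X=0$ and the first bound is immediate.) With $1/\lambda=1/\lambda_1+1$, H\"older's inequality yields $\E e^{\lambda(F-\E F-x_1-x_2)}\le e^{-t}$. Hence $\Pr(F-\E F>x_1+x_2)\le\rho/2$. Since $t\ge\log2$,
\[
x_1+x_2\le s\sqrt{2t}+(c+2)t\le s\sqrt{2t}+\Big(\frac23L+34\sqrt L\Big)t.
\]
The same argument applies to $-F$, because $-X$ has the same $W$. Equation~\eqref{eq:F} completes the proof.\qed

\section*{Proof of Theorem~\ref{thm:opt}}

\noindent\textbf{Part (i).}
We first reverse Eq.~\eqref{eq:mgf}. Let $d$ be centered with $|d|\le b$, and let $0<br\le1$. The inequalities $e^u\ge1+u+u^2/2+u^3/6$ and $\log(1+v)\ge v-v^2/2$, for $v\ge0$, give $\log\E e^{rd}\ge\beta\E d^2$, now with $\beta=r^2(1-br)/2$. Hence $\E e^{rX-\beta W}\ge1$.

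For $0<\lambda\le1/(8L)$, take $\eta=4L\lambda$ and $r=(1-\eta)\lambda$. As $b\le2L$, we have $br\le1$ and $\beta/\eta\le\lambda/(8L)\le1/(6b^2)$. H\"older's inequality and Lemma~\ref{lem:W} give
\[
(1-\eta)\log\E e^{\lambda X}\ge-\eta\Lambda(-\beta/\eta)\ge\frac{\beta\tilde s^2}{1+72e\lambda}\ge\frac{\lambda^2\tilde s^2}2(1-CL\lambda).
\]
Combining this with Eq.~\eqref{eq:mgf},
\begin{equation}\label{eq:two}
\big|\log\E e^{\lambda X}-\lambda^2\tilde s^2/2\big|\le CL\lambda^3\tilde s^2\qquad\text{for }0\le\lambda\le1/(CL).
\end{equation}

We now use Cram\'er's classical change of measure. Let $C'_\varepsilon$ be a large constant. If $\tilde s<C'_\varepsilon L\sqrt t$, the claimed lower bound is negative for large $C_\varepsilon$, and there is nothing to prove. Otherwise put $Y=X/\tilde s$, $\Gamma(u)=\log\E e^{uY}$ and $x=(1-2\varepsilon)\sqrt{2t}$. For large $C'_\varepsilon$, Eq.~\eqref{eq:two} gives $|\Gamma(u)-u^2/2|\le\varepsilon^2x^2/8$ on $[0,2x]$. Under the measure $\mathbb Q$ with density $e^{xY-\Gamma(x)}$, Markov's inequality gives
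\[
\mathbb Q\big(\pm(Y-x)\ge\varepsilon x\big)\le e^{\Gamma(x\pm\varepsilon x)-\Gamma(x)\mp\varepsilon x^2-\varepsilon^2x^2}\le e^{-\varepsilon^2x^2/4}\le\frac14
\]
once $t\ge C_\varepsilon$. Enlarging $C_\varepsilon$ if needed, we conclude that
\[
\Pr\big(Y>(1-\varepsilon)x\big)\ge\tfrac12e^{\Gamma(x)-(1+\varepsilon)x^2}\ge\tfrac12e^{-(1+3\varepsilon)x^2/2}\ge\tfrac12e^{-(1-\varepsilon)t}\ge4e^{-t}.
\]
By Eq.~\eqref{eq:R}, $\Pr(R-\E R<-t-0.02)\le e^{-t}$. With $w=(1-3\varepsilon)s\sqrt{2t}-2t$, it follows that $\Pr(F-\E F>w)\ge3e^{-t}>\rho$. Likewise $\Pr(F-\E F<-w)>\rho$. An interval covering $F-\E F$ with probability at least $1-\rho$ must meet both half-lines, so its half-width is at least $w$. Divide by $\nu$.

\medskip
\noindent\textbf{Part (ii).}
Let all observations be independent. Each existing pair is $(1,2)$ with probability $p\in(0,1)$ and $(2,1)$ otherwise. Each new pair is $(1,1)$ with probability $p$ and $(3,3)$ otherwise. The mutual information always equals the binary entropy of $p$, so the system is well-regulated. Let $n'$ count the pairs $(1,2)$, and let $B\sim\mathrm{Bin}(m,p)$ count the pairs $(1,1)$. Then
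\[
F=-\phi(n'+B)-\phi(n-n'+B)+\phi(B)-\phi(m-B).
\]
Fix $m$ and $p$, and let $n\to\infty$. With probability tending to one, both $n'$ and $n-n'$ exceed $n\min(p,1-p)/2$. On that event,
\[
F-\E F=-2L(B-mp)+\Oc(1),\qquad s\le2L\sqrt{mp}+\Oc(1).
\]
The lower limit of the failure probability is therefore at least $\Pr(B>mp+\sqrt{2mpt}+\alpha t/2)$.

Take $p=t^2/m$, and let $j$ be the least integer above $t^2+\sqrt{2t^3}+\alpha t/2$. As $m\to\infty$, $\Pr(B=j)$ tends to $\pi_j=e^{-t^2}t^{2j}/j!$. Write $j=t^2(1+u)$, where $u=\sqrt{2/t}+\alpha/(2t)+\Oc(t^{-2})$. Stirling's formula gives
\[
-\log\pi_j=t^2\Big(\frac{u^2}2-\frac{u^3}6\Big)+\Oc(\log t)=t-\Big(\frac13-\frac\alpha2\Big)\sqrt{2t}+\Oc(\log t).
\]
Thus $\pi_j>2e^{-t}=\rho$ for large $t$. Choose $t$ first, then $m$, then $n$.

\medskip
\noindent\textbf{Part (iii).}
We may assume $s\ge L$. The theorem of Heyde and Brown \cite{heyde} states that a martingale sum $X=\sum_kd_k$, with variance $\tilde s^2$ and predictable variation $W$, satisfies
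\[
\sup_u|\Pr(X\le\tilde su)-\Phi(u)|\le C\Big(\tilde s^{-4}\Big[\sum_k\E d_k^4+\Var W\Big]\Big)^{1/5}.
\]
Lemma~\ref{lem:self} gives $\sum_k\E d_k^4\le b^2\tilde s^2$. With the Efron--Stein inequality \cite[Theorem 3.1]{blm13}, it also gives $\Var W\le\sum_i\E(W-W^{(i)})_+^2\le\gamma\tilde s^2$. The right side is therefore at most $C(L/s)^{2/5}$.

By Eq.~\eqref{eq:R}, $(F-\E F)/s$ and $X/\tilde s$ differ by at most $0.3/s$ in $L^2$. They differ by more than $s^{-2/3}$ with probability at most $s^{-2/3}$, so passing from one to the other adds at most $2s^{-2/3}$ to the bound. The same holds for $-F$.\qed

\section*{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
(i) We use an iterated jackknife bound, in the spirit of Houdr\'e \cite{houdre}. Let $F=\sum_JF_J$, over $J\subseteq\{1,\dots,m\}$, be the orthogonal Hoeffding decomposition. Its first-order part has variance $\sum_k\Var\E[F\mid Z_k]=V$. Let $\E_k$ integrate out $Z_k$. Let $F^k$ be $F$ with all indicators $\1[Z_k\in a]$ set to zero, and define $F^{kl}$ likewise. The projection $(\mathrm{Id}-\E_k)(\mathrm{Id}-\E_l)$ retains exactly the $F_J$ with $k,l\in J$, and it annihilates $F^k$, $F^l$ and $F^{kl}$. Hence
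\[
0\le\Var F-V\le\sum_{k<l}\E(F-F^k-F^l+F^{kl})^2.
\]
The double difference equals $\sum_{a\ni Z_k,Z_l}\epsilon_ah(T_a-1-\kappa)$. If $Z_k\ne Z_l$, this sum has at most one term. If $Z_k=Z_l$, the cell term is the largest of the three in size and has the opposite sign to the other two. The sum is then no larger in size than the cell term. In both cases its square is at most the sum of the squared terms. Summing over $k<l$ and taking expectations gives $U$.

(ii) Let $\xi_k=F^k-F\ge0$. The Efron--Stein inequality gives $\Var F\le\sum_k\E(\xi_k-v)^2$ for any constant $v$. Let $x,y,z$ be the row, column and cell of $Z_k$. Equation~\eqref{eq:xi} and the bounds on $\psi$ give $e^{\xi_k}\le e^2T_xT_y/T_z$. Since $M_z\le T_z$,
\[
\sum_ke^{\xi_k}\le e^2\sum_{x,y}T_xT_y=e^2N^2.
\]
Put $\omega=\log(e^2N^2/m)$. Then $\sum_k(\xi_k-\omega)_+^2\le\sum_ke^{\xi_k-\omega}\le m$, and $|\xi_k-\omega/2|\le\omega/2+(\xi_k-\omega)_+$. Taking $v=\omega/2$ and using Minkowski's inequality gives $N\sigma\le\sqrt m(\omega/2+1)$, which is the claim.

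(iii) The Cauchy--Schwarz inequality and Eq.~\eqref{eq:h} give $\psi(j)^2\le\frac83j$. Thus $\xi_k^2\le\frac{16}3(T_x^k+T_y^k)$. The table without $Z_k$ is independent of $Z_k$, so each of these two counts has mean at most $N/K$. Taking $v=0$ gives $\Var F\le\frac{32}3mN/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Let $D_j=j(\log j-\hat I_j)$. The middle expression in the proposition equals $-(D_N-D_n)/N$. Each increment $D_{j+1}-D_j$ is the quantity $\xi\ge0$ of Eq.~\eqref{eq:xi}, which proves the upper bound.

For the lower bound, note that $e^{\psi(r)}\le1+3r$ for integers $r\ge0$. This is an equality for $r=0,1$, and for $r\ge2$ it follows from Jensen's bound $e^{\psi(r)}\le e(r+\frac12)$. Hence
\[
e^{\xi/2}\le\tfrac12\big(e^{\psi(j_x)}+e^{\psi(j_y)}\big)\le1+\tfrac32(j_x+j_y).
\]
Given the first $j$ pairs, the right side has mean at most $1+3j/K$. Therefore $\exp\big(\frac12(D_N-D_n)-3\sum_{j=n}^{N-1}j/K\big)$ is a nonnegative supermartingale in $N$ that starts at $1$. By Ville's maximal inequality it stays below $1/\rho$ with probability at least $1-\rho$. On that event, $D_N-D_n\le2\log(1/\rho)+6mN/K$ for all $m$.
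\end{proof}

\begin{thebibliography}{99}

\bibitem{burger} B. Burger et al., ``A mobile robotic chemist,'' \emph{Nature}, vol. 583, pp. 237--241, 2020.

\bibitem{wang} Y. Wang, Q. Zeng, X. Liu, and Y. Ding, ``Mutual information surprise: Rethinking unexpectedness in autonomous systems,'' arXiv:2508.17403, 2025.

\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, pp. 148--188, 1989.

\bibitem{antos} A. Antos and I. Kontoyiannis, ``Convergence properties of functional estimates for discrete distributions,'' \emph{Random Structures \& Algorithms}, vol. 19, pp. 163--193, 2001.

\bibitem{paninski} L. Paninski, ``Estimation of entropy and mutual information,'' \emph{Neural Computation}, vol. 15, pp. 1191--1253, 2003.

\bibitem{manole} T. Manole and A. Ramdas, ``Martingale methods for sequential estimation of convex functionals and divergences,'' arXiv:2103.09267, 2021.

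\bibitem{santana} J. O. Santana and R. F. Ferreira, ``Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory,'' arXiv:2609.32713, 2026.

\bibitem{esposito} A. R. Esposito, A. Vandenbroucque, and M. Gastpar, ``Distribution-dependent improvements of McDiarmid's inequality via R\'enyi divergence,'' arXiv:2610.17736, 2026.

\bibitem{mardia} J. Mardia, J. Jiao, E. T\'anczos, R. D. Nowak, and T. Weissman, ``Concentration inequalities for the empirical distribution of discrete distributions: Beyond the method of types,'' \emph{Information and Inference}, vol. 9, pp. 813--850, 2020.

\bibitem{bhatt} A. Bhatt and A. Pensia, ``Sharp concentration inequalities for the centered relative entropy,'' arXiv:2109.09028, 2021.

\bibitem{agrawal} R. Agrawal, ``Finite-sample concentration of the empirical relative entropy around its mean,'' arXiv:2203.00800, 2022.

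\bibitem{benhamou} A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian, ``Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications,'' arXiv:1412.8652, 2014.

\bibitem{yu} Z. Yu and Y. Miao, ``Berry--Esseen bounds for estimators of entropy and diversity indices on countable alphabets,'' arXiv:2604.11489, 2026.

\bibitem{maurer} A. Maurer, ``A Bernstein-type inequality for functions of bounded interaction,'' arXiv:1701.06191, 2017.

\bibitem{freedman} D. A. Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, vol. 3, pp. 100--118, 1975.

\bibitem{blm03} S. Boucheron, G. Lugosi, and P. Massart, ``Concentration inequalities using the entropy method,'' \emph{Annals of Probability}, vol. 31, pp. 1583--1614, 2003.

\bibitem{blm13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

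\bibitem{chatterjee} S. Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probability Theory and Related Fields}, vol. 143, pp. 1--40, 2009.

\bibitem{heyde} C. C. Heyde and B. M. Brown, ``On the departure from normality of a certain class of martingales,'' \emph{Annals of Mathematical Statistics}, vol. 41, pp. 2161--2165, 1970.

\bibitem{houdre} C. Houdr\'e, ``The iterated jackknife estimate of variance,'' \emph{Statistics \& Probability Letters}, vol. 35, pp. 197--201, 1997.

\end{thebibliography}

\end{document}
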